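# Global Convergence of Damped Mean Shift Tracking for Convex Targets with Distinctive Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean shift tracker of Comaniciu, Ramesh and Meer climbs the Bhattacharyya coefficient between a color model and the Epanechnikov-weighted histogram of a window. We give conditions under which it arrives at the target. The target is a convex region that fits in the window centered at its centroid, and its colors may be arranged in any way. Histograms are computed by area integration, at a fixed scale.

If the model is the target's own histogram and its colors are absent from the background, the centroid is the only fixed point among all windows that overlap the target. If the model has a small Hellinger error $\varepsilon$ and the background has a small clutter level $\chi$, a damped iteration started within one window radius approaches the centroid geometrically, up to an error $O(\varepsilon+\chi)$. The constants depend only on the fraction of the window filled by the target, and no tracker has a smaller order of worst-case error. Examples show that convexity, damping and the choice of kernel all matter.

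## 1 Introduction

A real-time tracker inspects only a few positions in each frame, so it must rely on local information to point toward the object. The tracker of [1, 2] extracts this information from one color histogram. It weights each pixel by the square root of the ratio between the model and candidate probabilities of its color, and moves the window to the weighted centroid. The experiments in [1] showed a wide basin of attraction, few iterations per frame, and tolerance of deformation, occlusion and clutter.

Convergence theory for mean shift [3, 4, 5] does not explain these observations. It treats fixed weights, while the tracker recomputes its weights at every step. It also leaves open whether the limit has anything to do with the object. The difficulty is that a non-rigid object can present its colors in any arrangement. As the window moves, some colors become scarce and receive large weights, and these may pull in the wrong direction.

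This paper shows that no arrangement of colors on a convex target can reverse the direction of progress. When the model is exact and shares no color with the background, the mean shift vector always makes an acute angle with the direction to the target. A quantitative form of this property survives small amounts of model error and clutter. It yields a guarantee for a damped tracker over sequences of unlimited length, with the optimal order of error. The proof combines an inequality for a single color with an inequality for convex sets cut by a disc.

Section 2 treats the exact model, and Section 3 adds model error and clutter. Section 4 analyzes the tracking algorithm. Section 5 contains the lower bound and the counterexamples, and Section 6 relates the results to earlier work. The longer proofs are in the Appendix.

## 2 Mean Shift Analysis

### 2.1 The Mean Shift Vector of the Tracker

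As in [1], coordinates are normalized so that the window at $y$ is the closed unit disc $B_y$. The kernel is $K(x)=(1-\|x\|^2)_+$. A *frame* is a measurable partition $E_1,\dots,E_m$ of the plane into colors, and a *model* is a probability vector $q=(q_u)$. We write $|\cdot|$ for area and omit all terms with zero denominator.

The candidate histogram and the Bhattacharyya coefficient are

$$P_u(y)=\int_{E_u}K(x-y)\,dx,\qquad \rho(y)=\sum_u\sqrt{\tfrac2\pi\,q_uP_u(y)} .$$

When $\rho(y)>0$, the mean shift vector is

$$s(y)=\frac{\sum_u w_u\int_{E_u\cap B_y}(x-y)\,dx}{\sum_u w_u\,|E_u\cap B_y|},\qquad w_u=\sqrt{\frac{q_u}{P_u(y)}} . \tag{1}$$

The update $y\mapsto y+s(y)$ is equation (26) of [1], with sums over pixel centers replaced by integrals.

A *convex target* is a compact convex set $S$ of positive area whose centroid $y^*$ satisfies $S\subset B_{y^*}$. Its histogram is

$$q_u^*=\frac1Q\int_{E_u\cap S}K(x-y^*)\,dx,\qquad Q=\int_SK(x-y^*)\,dx .$$

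The elliptical target of [1] is the case $S=B_{y^*}$. For a smaller target, $q^*$ counts only points of $S$. The complement of $S$ is the *background*.

### 2.2 Absence of False Fixed Points

We call the model *exact* if $q=q^*$ and every color occurring in the background has $q_u=0$.

**Theorem 1.** *For a convex target and an exact model, $s(y^*)=0$ and*

$$(y^*-y)\cdot s(y)>0\qquad\text{whenever } y\ne y^* \text{ and } |S\cap B_y|>0 .$$

*Along each ray from $y^*$, the coefficient $\rho$ decreases strictly until it vanishes. If moreover $S=B_{y^*}$ and $\|y-y^*\|\le1$, then $(y^*-y)\cdot s(y)\ge\frac14\|y-y^*\|^2$.*

There is no hypothesis on the number of colors or on the sets $E_u\cap S$. The range of $y$ is the largest possible, since every other window has $\rho=0$.

## 3 Target Localization under Model Error and Clutter

The model error is measured by the metric of [1],

$$\varepsilon=\Big(1-\sum_u\sqrt{q_uq_u^*}\Big)^{1/2}.$$

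It accounts for deformation and changes of illumination. It also accounts for occlusion: recoloring a part of $S$ that carries a fraction $\phi$ of $Q$ changes $\varepsilon$ by at most $\sqrt\phi$.

To measure clutter, split each color into its target part and its background part:

$$a_u(y)=|E_u\cap S\cap B_y|,\qquad p_u(y)=\int_{E_u\cap S}K(x-y)\,dx,$$

$$\alpha_u(y)=|(E_u\setminus S)\cap B_y|,\qquad g_u(y)=\int_{E_u\setminus S}K(x-y)\,dx .$$

The *clutter level* is

$$\chi=\sup_{\|y-y^*\|\le1}\ \max\Big\{\sum_u\alpha_u\sqrt{q_u/g_u},\ \Big(\sum_u\min(q_u,g_u)\Big)^{1/2}\Big\}.$$

The first sum is the total weight that the background would receive if the target were not counted. The second is the intersection of the background histogram with the model.

Finally, let $\Lambda\ge1$ be any number such that

$$\sum_u a_u^2/p_u\le\Lambda,\qquad \sum_u\alpha_u^2/g_u\le\Lambda\qquad\text{for all } y. \tag{2}$$

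Suppose the colors of the background within distance 2 of $y^*$ have total model probability $\beta$. Then the Cauchy–Schwarz inequality gives

$$\chi\le\sqrt{\beta\Lambda}. \tag{3}$$

Thus $\chi$ can be small even when every background point has a color of the target.

**Theorem 2.** *For every $A>0$ there are positive constants $c,C,\delta_0$, depending only on $A$, with the following property. Let $S$ be a convex target with $|S|\ge A$, and suppose that $\delta=\varepsilon+\chi\le\delta_0$. Then for $\|y-y^*\|\le1$ the vector $s(y)$ is defined, and*

$$(y^*-y)\cdot s(y)\ \ge\ c\Big(\|y-y^*\|^2+\frac{\|s(y)\|^2}{\Lambda}\Big)-C\delta^2 . \tag{4}$$

After decreasing $c$ and $\delta_0$, we may assume $c\le\frac12$ and $C\delta_0^2\le c$.

In the same range of $y$, inequality (4) gives

$$\|y-y^*\|\le \|s(y)\|/c+\delta\sqrt{C/c}.$$

So a short mean shift vector certifies a small error, however the position $y$ was reached.

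## 4 Tracking Algorithm

### 4.1 Color Resolution

The quantity $\Lambda$ determines the step size. We call a frame *digital with radius $h\ge8$* if there is a grid of square pixels of side $1/h$ such that each pixel has one color inside $S$ and one color outside $S$.

**Lemma 1.** *Condition (2) always holds with $\Lambda=2\pi m$. For a digital frame it holds with $\Lambda=C_0\log h$, where $C_0$ is an absolute constant.*

### 4.2 Damped Iteration

Step 4 of the algorithm in [1] halves the step when $\rho$ decreases. We use a fixed damping factor instead:

$$y_{j+1}=y_j+\gamma\,s(y_j),\qquad 0<\gamma\le c/\Lambda . \tag{5}$$

For digital frames, this amounts to $\log_2\log h+O(1)$ unconditional halvings.

**Theorem 3.** *Under the hypotheses of Theorem 2, if $\|y_0-y^*\|\le1$, then all iterates (5) are defined and*

$$\|y_j-y^*\|^2\le(1-2c\gamma)^j+(C/c)\,\delta^2 .$$

*Proof.* For $\|y-y^*\|\le1$, expanding the square and using (4) gives

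$$\|y+\gamma s-y^*\|^2\le(1-2c\gamma)\|y-y^*\|^2+2C\gamma\delta^2-\gamma\,(2c/\Lambda-\gamma)\|s\|^2 .$$

The last term can be dropped. Since $C\delta^2\le c$, the iterates remain in $B_{y^*}$. Iterating the inequality proves the claim. ∎

For an exact model, one undamped step from any window overlapping the target lands in $S\subset B_{y^*}$. From there, (5) converges geometrically to $y^*$ itself.

**Corollary.** *Fix a model $q$ and a number $0<\delta\le\delta_0$, and put $C_1=\sqrt{1+C/c}$. Suppose that:*

1. *every frame has a convex target of area at least $A$, with $\varepsilon+\chi\le\delta$;*
2. *condition (2) holds in every frame with the same $\Lambda$;*
3. *the centroid moves by at most $1-C_1\delta$ between frames, and the initial position is within distance 1 of the first centroid.*

*Run $\lceil c^{-2}\Lambda\log(1/\delta)\rceil$ iterations per frame with $\gamma=c/\Lambda$, starting from the previous estimate. Then the error is at most $C_1\delta$ in every frame.*

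*Proof.* Theorem 3 gives error at most $C_1\delta$ in any frame whose starting point is within distance 1 of the centroid. By condition 3, the next frame then has the same property. ∎

The shape of the target, the arrangement of its colors and the background may all change from frame to frame, subject only to these conditions. For digital frames the cost is $O(\log h\,\log(1/\delta))$ passes over the window per frame.

## 5 Examples

**No tracker has a smaller order of error.** Let $0<\delta\le1$, let $e$ be a unit vector, and put $t=\delta/5$. Give $B_0\cap B_{te}$ color 1 and the rest of the plane color 2. Both $B_0$ and $B_{te}$ are convex targets, with the same histogram $(1-\beta,\beta)$. By (A.2) below, $\beta\le t^2$.

- For the model $(1,0)$, both targets have $\chi=0$ and $\varepsilon\le\sqrt\beta\le\delta$.
- For the model $(1-\beta,\beta)$, both have $\varepsilon=0$ and $\chi\le\sqrt{4\pi\beta}\le\delta$, by (3) and Lemma 1.

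Any estimate computed from the frame and the model is at distance at least $\delta/10$ from one of the two centroids. The error in Theorem 3 is therefore minimax optimal up to a constant, for model error alone and for clutter alone.

**Recomputing the weights matters.** Divide $S=B_0$ into $m$ equal sectors of different colors, and give the whole background the first color. With $q=q^*$ the model is uniform. Any method that weights color $u$ by a function of $q_u$ alone, such as histogram projection [6], sees a constant image and never moves.

Here $\varepsilon=0$. Since the background has only one color, the proof of Lemma 1 gives $\chi\le\sqrt{2\pi/m}$. For large $m$, iteration (5) therefore locates the target within $O(m^{-1/2})$.

**Convexity cannot be dropped.** Let $S$ consist of two discs of radius $1/10$ centered at $\pm\frac45e$, in one color absent from the background. Both centers are false fixed points.

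**The order of the damping is necessary.** Let $S$ be the disc of radius $1-1/h$ centered at 0. Give each pixel of $S$ its own color, and take an exact model. Put $v_u=\int_{E_u\cap S}x\,dx$. For $\|y\|<1/h$,

$$p_u(y)=p_u(0)+2y\cdot v_u-\|y\|^2a_u .$$

Since $\sum_u v_u=0$, substitution in (1) gives

$$s(y)=-\big(I+\Gamma/|S|\big)y+O(\|y\|^2),\qquad \Gamma=\sum_u v_uv_u^{\top}/p_u(0).$$

Each pixel contained in $\{\frac12\le\|x\|\le1-\frac2h\}$ contributes to $\operatorname{tr}\Gamma$ at least a constant times the integral of $1/K$ over that pixel. Thus $\operatorname{tr}\Gamma$ is at least of order $\log h$. If $\gamma$ exceeds a sufficiently large constant divided by $\log h$, the Jacobian of the iteration at the true location has an eigenvalue below $-1$. In particular, for large $h$ the true location is unstable under the undamped update.

**The kernel matters.** Theorem 1 fails for $K^4$, although its profile is also convex and decreasing. Take $S=B_0$, with a fourth color as background.

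Consider the functions $y\mapsto\int\varphi(x)K^4(x-y)\,dx$ on $\|y\|<\frac12$, where $\varphi$ is bounded and supported in $\|x\|<\frac12$. They form a finite-dimensional space of polynomials, which contains every derivative of $(1-\|y\|^2)^4$. The derivatives of orders 6, 7 and 8 show that it contains $y_1^2$, $y_1$ and $y_2$.

We can therefore mix three colors on $S$, in proportions near $1/3$, so that

$$p_u(y)=\tfrac13P(y)+\kappa f_u(y),\qquad f_1=y_1(y_1-t),\quad f_2=y_2,\quad f_3=-f_1-f_2 .$$

Here $\kappa>0$ is independent of the small parameter $t$, and $P(y)=\int_S K^4(x-y)\,dx=P(0)-O(\|y\|^5)$.

The exact model is uniform on the three colors. At $(t,0)$ all the $f_u$ vanish, so $\rho\ge1-O(t^5)$. On the circle of radius $t/2$ about this point, $f_1^2+f_2^2\ge t^4/16$, so $1-\rho$ is at least of order $t^4$. For small $t$ the circle thus encloses a false local maximum. Replacing the mixture by sufficiently fine stripes preserves the strict inequality between center and circle, and gives an ordinary frame.

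## 6 Discussion

The convergence argument in [1] has a gap, pointed out in [3], and we do not use it. Convergence with fixed weights is established in [4] for the Epanechnikov kernel and in [5] for a broad class of subanalytic kernels.

For the tracker itself, Hager, Dewan and Stewart [7] and Fan, Wu and Yang [8] studied the linearized histogram equations and their rank. That is a local question, and a target of one color gives no rank at all from its interior. The restoring force in Theorem 1 comes from the silhouette, and the proof shows that texture cannot cancel it. Annealing the bandwidth [9] enlarges the basin in practice, by changing the objective during the search.

The closest global results known to us use log-concavity. For a convex target of one color, unimodality of $\rho$ follows from Prékopa's theorem [10]. In estimation of a Gaussian mean from coarse observations, the log-likelihood is concave when every cell of the partition is convex [11, 12]. In our setting the cells are arbitrary and only their union is convex.

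The robustness of exact minimum distance estimators, and two-point lower bounds, are classical [13]. Theorem 3 obtains the corresponding order of error with a local iteration. Its derivation from (4) is the usual contraction argument for gradient methods.

Several cases remain outside the analysis. We have not proved convergence for the adaptive halving rule of [1], or treated scale adaptation or histograms sampled at pixel centers. Backgrounds with large $\chi$ are excluded, and the constants in Theorem 2 have not been optimized.

## APPENDIX

### Notation

Take $y^*=0$ and $y=te$, where $\|e\|=1$ and $0\le t\le1$. Put

$$x_1=x\cdot e,\qquad K_0=1-\|x\|^2,\qquad K_y=1-\|x-y\|^2,$$

$$L=S\cap B_y,\qquad R=S\setminus B_y,\qquad a=|L|.$$

Let $H=\max_Sx_1\in(0,1]$, and define

$$\tau=t/H,\qquad\lambda=1-\tau/2,\qquad \theta=\begin{cases}(1-\tau)/(4\lambda)&\tau\le1,\\0&\tau>1.\end{cases}$$

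For each color let

$$\ell_u=\int_{E_u\cap L}K_0,\qquad n_u=\int_{E_u\cap R}K_0,\qquad \omega_u=\sqrt{\ell_u+n_u}=\sqrt{Qq_u^*}.$$

Since $K_y-K_0=2y\cdot(x-y)+t^2$, we have

$$M_u:=2y\cdot\int_{E_u\cap L}(x-y)\,dx=p_u-\ell_u-t^2a_u . \tag{A.1}$$

Consider a chord of $B_0$ parallel to $e$, of half-length $b$. The set $R$ meets it only within distance $t$ of its rear end. At distance $\sigma$ from that end, $K_0\le2b\sigma$. Integrating over the chords gives

$$|R|\le2t,\qquad N:=\int_RK_0\le\pi t^2/2 . \tag{A.2}$$

The set $L\subset B_0$ is convex and contains 0. In polar coordinates, the average over $L$ of an increasing function of $\|x\|$ is at most its average over $B_0$. In particular,

$$\int_LK_0^{-1/2}\le2a,\qquad\int_LK_0^{1/2}\ge\tfrac23a . \tag{A.3}$$

Rescale the weights to $r_u=\sqrt Q\,w_u$, which does not change $s$. Write $W=\sum_ur_u(a_u+\alpha_u)$.

### Inequalities for one color

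**Lemma 2.** *Let $f>0$ and $\xi,z\ge0$, and put $F=(\xi-f)(f^2-z^2)/f$. Let $v=(\xi-z)_+$ if $\xi\ge f$, and $v=(z-\xi)_+$ otherwise. Then*

$$F\le v^2,\qquad F\le\tfrac32v^2-\tfrac12(\xi-f)^2 .$$

*Proof.* If $z\le f\le\xi$, then $F\le2(\xi-f)(f-z)\le v^2$.

If $\xi<f\le z$, put $i=f-\xi\le f$ and $j=z-f$. Then $F=ij(2+j/f)\le2ij+j^2\le v^2$.

In both cases $(\xi-f)^2\le v^2$, which gives the second inequality.

In the remaining cases, $F\le-|\xi-f|\,|z-f|$ and $|z-f|\ge|\xi-f|-v$. Hence

$$F\le-(\xi-f)^2+|\xi-f|\,v\le\tfrac12v^2-\tfrac12(\xi-f)^2 .\qquad∎$$

Now fix a color with $p_u>0$ and drop its index. Put $f=\sqrt p$ and $\xi=r\sqrt p$, and define

$$\eta=\begin{cases}(\xi-\omega)_+&r\ge1,\\(\omega-\xi)_+&r<1.\end{cases}$$

For every choice of $z$, the quantity $v$ of Lemma 2 satisfies $v\le\eta+|\omega-z|$. The choice $z=\sqrt\ell$ gives

$$(r-1)(p-\ell)\le3\eta^2+3n-\tfrac12(r-1)^2p . \tag{A.4}$$

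The next lemma has sharper constants.

**Lemma 3.** *Let $t>0$, $z=\sqrt{\ell_u+t^2a_u}$, $\zeta=|\omega-z|$ and $\psi=(z-\sqrt{\ell_u})^2$. Then*

$$(r-1)M\le\theta n+\psi+2\eta\zeta+2\eta^2 .$$

*Proof.* By (A.1), the left side is the quantity $F$ of Lemma 2. It is positive only when $f$ lies strictly between $z$ and $\xi$.

If $\xi<f<z$, then $F\le((z-\omega)_++\eta)^2\le\psi+2\eta\zeta+\eta^2$, because $\omega\ge\sqrt\ell$.

If $z<f<\xi$, then $0<M\le2t(H-t)a_u$, so $\tau<1$. Also $M/f\le2(f-z)\le2(\eta+\zeta)$. With $r_*=\omega/f$, we obtain

$$F\le(r_*-1)M+2\eta(\eta+\zeta).$$

The first term is nonpositive if $r_*\le1$. Otherwise

$$n=r_*^2p-\ell\ge r_*^2(p-\ell)=r_*^2(M+t^2a_u).$$

Since $r_*-1\le r_*^2/4$, it follows that

$$(r_*-1)M\le\frac n4\cdot\frac{M}{M+t^2a_u}\le\frac n4\cdot\frac{2(H-t)}{2H-t}=\theta n .\qquad∎$$

The terms $\psi_u$ have a bound independent of the coloring. For $k>0$,

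$$\big(\sqrt{k+t^2}-\sqrt k\big)^2\le\frac{t^4}{t^2+4k}\le\frac{t^3}{4\sqrt k}.$$

The triangle inequality in $L^2(E_u\cap L)$, followed by (A.3), gives

$$\sum_u\psi_u\le\int_L\big(\sqrt{K_0+t^2}-\sqrt{K_0}\big)^2\le\tfrac12t^3a . \tag{A.5}$$

### Inequalities for the silhouette

**Lemma 4.** *If $0<\tau<2$, $\mu\ge\frac12$ and $\mu\tau\le1$, then*

$$\int_L(x_1-\mu t)\,dx\le t|S|\Big[-\big(\mu-\tfrac12\big)\lambda^2+\tfrac16\big(1-\tfrac\tau4\big)(1-\mu\tau)\Big].$$

*Proof.* Choose $x^\circ\in S$ with $x^\circ_1=H$, and let $S_\lambda=\lambda S+(1-\lambda)x^\circ\subset S$. Since $2(1-\lambda)H=t$,

$$\|(1-\lambda)x^\circ-y\|=(1-\lambda)\|x^\circ\|\le1-\lambda .$$

Hence $S_\lambda\subset L$. This set has area $\lambda^2|S|$, and the first coordinate of its centroid is $t/2$. Its contribution to the integral is the first term of the bound. It remains to estimate $\int_{S\setminus S_\lambda}(x_1-\mu t)_+$.

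Write a uniform random point of $S$ as $x=x^\circ+V(X-x^\circ)$, where $X$ is the far end of the chord from $x^\circ$ through $x$. The variable $V$ has density $2v$ on $[0,1]$ and is independent of $X$. With $Y=X_1/H\le1$,

$$x_1/H=1-V+VY .$$

The centroid is 0 and $\mathbb EV=\frac23$, so $\mathbb EY=-\frac12$.

Outside $S_\lambda$ we have $V>\lambda$, and therefore $\mu\tau-1+V\ge0$. It follows that

$$(x_1/H-\mu\tau)_+=\big(VY-(\mu\tau-1+V)\big)_+\le(1-\mu\tau)Y_+ .$$

The event $V>\lambda$ has probability $\tau(1-\tau/4)$. The lemma thus follows from

$$\mathbb EY_+\le\tfrac16 . \tag{A.6}$$

To prove (A.6), let $G$ be the distribution function of $1-Y$, whose mean is $\frac32$. Let $\varphi$ be the density of the depth $1-x_1/H$. By convexity of $S$, it is concave on its support $[0,d_{\max}]$. Also $d_{\max}\ge\frac32$.

For $0<d<d_{\max}$, the points of depth at most $d$ are of two kinds. Some have $1-Y\le d$. The others form the triangle whose apex is $x^\circ$ and whose base is the chord at depth $d$. Therefore

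$$G(d)=\int_0^d\varphi-\tfrac12d\,\varphi(d).$$

The derivative $\frac12(\varphi-d\varphi')$ is nondecreasing. So $G$ is convex on $[0,d_{\max})$, with $G(0)=0$.

Put $k=G(1)$ and $I=\mathbb EY_+=\int_0^1G$. Convexity gives $I\le k/2$, and $G(d)\ge\min(kd,1)$ for $d\ge1$. If $I>\frac16$, then $k>\frac13$, and

$$\tfrac32=\int_0^\infty(1-G)\le1-I+\frac{(1-k)^2}{2k}<1-\tfrac16+\tfrac23=\tfrac32 .$$

This contradiction proves (A.6). ∎

**Lemma 5.** *For $0<t\le1$,*

$$\Phi:=2t\int_L(x_1-t)\,dx+\tfrac12t^3a+\theta N\le-\frac{t^2a}{72}.$$

*Proof.* Suppose first that $\tau\le1$. On $R$ we have $K_y\le0$, that is, $K_0\le t^2-2tx_1$. Since $\int_Sx_1=0$,

$$N\le t^2|S|+\int_L(2tx_1-t^2).$$

Also $t/2\le\tau/2=1-\lambda$. Therefore

$$\Phi\le2(1+\theta)\,t\int_L(x_1-\mu t)+\theta t^2|S|,\qquad\mu=\frac12+\frac{\lambda}{2(1+\theta)}\le1 .$$

We apply Lemma 4, using the identities $(1+\theta)(1-\mu\tau)=\lambda^2+(1-\tau)/4$ and $\tau=2-2\lambda$. The result is

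$$\frac{\Phi}{t^2|S|}\le-\lambda^3+\frac{(1+\lambda)(4\lambda^2+2\lambda-1)}{24}+\frac{2\lambda-1}{4\lambda}=\frac{T(\lambda)}{24},$$

where

$$T(\lambda)=-20\lambda^3+6\lambda^2+\lambda+11-6/\lambda .$$

The function $T$ is concave on $[\frac12,1]$, with $T(\frac58)=-0.5140625$ and $T'(\frac58)=0.4225$. It lies below its tangent at $\frac58$, so $T<-\frac13$ on this interval. Since $a\le|S|$, the claim follows.

Now suppose that $\tau>1$. Then $\theta=0$, and

$$\Phi\le2t\int_L(x_1-0.7t)-0.1\,t^2a .$$

If $\tau\ge10/7$, the integrand is nonpositive. Otherwise Lemma 4 applies with $\mu=0.7$, and its bracket equals $-\frac1{48}\big((\tau-1)^2+0.6\big)<0$. In both cases $\Phi\le-0.1\,t^2a$. ∎

From now on, sums involving $\eta_u$, $\zeta_u$ or $M_u$ run over the colors with $p_u>0$. We have $\sum M_u=2t\int_L(x_1-t)$. Lemma 3, (A.5) and Lemma 5 together give, for $0<t\le1$,

$$\sum_ur_uM_u\le-\frac{t^2a}{72}+2\sum_u\eta_u\zeta_u+2\sum_u\eta_u^2 . \tag{A.7}$$

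### Proof of Theorem 1

For an exact model the background has weight zero. Each color with $p_u>0$ has $q_u>0$ and $\xi_u=\omega_u$, so $\eta_u=0$.

At $y=0$ the weights are constant on $S$, and $s(0)=0$. For $0<t\le1$, inequality (A.7) gives $2W\,y\cdot s\le-t^2a/72<0$. For $t>1$, the point $y+s$ is a weighted mean of points with $x_1\le1$, and again $y\cdot s<0$.

The sets $S\cap B_{te}$ shrink as $t$ increases, because $S\subset B_0$. Hence each $p_u(te)$ is positive on an initial interval of $t$ and zero afterwards. The function $\rho(te)$ is continuous. Away from the finitely many endpoints of these intervals, and while $\rho>0$, its derivative is a positive multiple of $e\cdot s(te)$. This proves the strict decrease.

Finally let $S=B_0$ and $t\le1$. By symmetry of $L$, we have $\sum(p_u-\ell_u)=0$. The product $(r_u-1)(p_u-\ell_u)$ is positive only if $r_u>1$ and $p_u>\ell_u$. In that case it is at most $n_u/4$, as in Lemma 3. By (A.1) and (A.2),

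$$2W\,y\cdot s\le-t^2W+\pi t^2/8 .$$

Since $p_u\le a_u$, the Cauchy–Schwarz inequality and (A.3) give

$$W\ge\sum\sqrt{a_u\ell_u}\ge\tfrac23a\ge\tfrac23\Big(\tfrac{2\pi}3-\tfrac{\sqrt3}2\Big)>0.8 .$$

Hence $y\cdot s\le-t^2/4$. ∎

### Proof of Theorem 2

The constants $c_i$ and $C_i$ in this proof are positive and depend only on $A$. We take $\delta_0\le\frac12$ and use $Q\le\pi/2$.

*The perturbations.* Put $\hat\omega_u=\sqrt{Qq_u}$. Then $\sum(\hat\omega_u-\omega_u)^2=2Q\varepsilon^2\le4\varepsilon^2$, and $r_u=\hat\omega_u/\sqrt{p_u+g_u}$.

If $r_u\ge1$, then $\eta_u\le|\hat\omega_u-\omega_u|$, because $\xi_u\le\hat\omega_u$. If $r_u<1$, then

$$\hat\omega_u-\xi_u\le r_u\sqrt{g_u}\le\sqrt{2\min(q_u,g_u)} .$$

Together with the definition of $\chi$, these bounds give

$$\sum\eta_u^2\le4\delta^2,\qquad\sum r_u\alpha_u\le2\chi . \tag{A.8}$$

Moreover $\zeta_u^2\le n_u+t^2a_u$, so $\sum\zeta_u^2\le9t^2$ by (A.2).

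*The denominator.* The centroid of a planar convex body is at distance at least one third of the corresponding width from each supporting line [14]. Every width of $S$ is at least $A/2$. Thus $S$ contains the disc of radius $\sigma=A/6$ about 0.

The disc of radius $\sigma/4$ about $\sigma y/2$ then lies in $L$. On this disc $K_0\ge\frac12$ and $K_y\ge\sigma/4$. Consequently $a\ge c_1$ and $\int_L\sqrt{K_0K_y}\ge2c_2$. Since $K\le1$, the Cauchy–Schwarz inequality gives

$$W\ge\sum r_u(p_u+g_u)\ge\sum\hat\omega_u\sqrt{p_u}\ge\int_L\sqrt{K_0K_y}-3\varepsilon\ge c_2 \tag{A.9}$$

when $\delta_0$ is small. In particular, $s(y)$ is defined.

*The radial component.* By (A.7) and (A.8),

$$\sum r_uM_u\le-c_1t^2/72+12t\delta+8\delta^2 . \tag{A.10}$$

This holds trivially at $t=0$ as well.

For a second estimate, put $D=\sum(r_u-1)^2p_u$. Since the centroid is 0,

$$\sum(p_u-\ell_u)\le2t\int_Lx_1=-2t\int_Rx_1\le4t^2 .$$

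Summing (A.4) and using (A.1), (A.2) and (A.8), we obtain

$$\sum r_uM_u\le-t^2\sum r_ua_u-\tfrac12D+10t^2+12\delta^2 . \tag{A.11}$$

Take a convex combination of (A.10) and (A.11). Give (A.11) a small enough weight, depending only on $c_1$, that the explicit multiples of $t^2$ have a negative sum. The background adds at most $4t\chi$ to $2W\,y\cdot s$, and $W\le\sum r_ua_u+1$. After absorbing the terms in $t\delta$ by the arithmetic-geometric mean inequality, we get

$$-W\,y\cdot s\ge c_3(t^2W+D)-C_2\delta^2 . \tag{A.12}$$

*The length of the vector.* We have

$$Ws=\int_L(x-y)\,dx+\sum(r_u-1)\int_{E_u\cap L}(x-y)\,dx+\sum r_u\int_{(E_u\setminus S)\cap B_y}(x-y)\,dx .$$

The first term has norm at most $|R|+ta\le6t$. The second has norm at most $\sum|r_u-1|a_u\le\sqrt{D\Lambda}$, by (2). The third has norm at most $2\chi$. With (A.9) and $\Lambda\ge1$, this gives

$$W\|s\|^2/\Lambda\le C_3(t^2W+D+\delta^2).$$

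Combine this with (A.12) and divide by $W\ge c_2$. The result is (4). ∎

### Proof of Lemma 1

Suppose that $U\subset B_y$ satisfies $|U\cap\{K_y\le k\}|\le bk$ for all $k>0$. Then

$$\int_UK_y\ge\int_0^\infty(|U|-bk)_+\,dk=\frac{|U|^2}{2b}.$$

Every $U\subset B_y$ satisfies the hypothesis with $b=\pi$. Each color therefore contributes at most $2\pi$ to either sum in (2).

For a digital frame, splitting a color into pixels can only increase the sums in (2), by the Cauchy–Schwarz inequality. There are $O(h)$ pixels that meet the annulus $1-1/h\le\|x-y\|\le1$. Each subtends an angle $O(1/h)$ at $y$, so its subsets satisfy the hypothesis with $b=O(1/h)$. Together these pixels contribute $O(1)$.

By the Cauchy–Schwarz inequality again, the other pixels contribute at most

$$\int_{\|x-y\|\le1-1/h}\frac{dx}{K_y}\le\pi\log h .\qquad∎$$
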